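# A Short Convergence Proof for Asynchronous ADMM with a Data Exchange Server

Claude

*Autonomous unpublished manuscript*

***Abstract*— Pan and Cannon introduced an asynchronous alternating direction method of multipliers (ADMM) for convex consensus problems on a bipartite graph, in which agents communicate through a data exchange server. We give a short proof of its convergence, based on one identity and two applications of Young's inequality. We keep their hypotheses of a saddle point, solvable updates, bounded delays and strong convexity in some of the consensus costs, and we relax their bound on the penalty parameters. The consensus variables and the objective converge, both in running average and in the last iterate. The uniform running average has $O(1/K)$ objective error and consensus residual after $K$ cycles. The private variables also converge when the solution is unique. An example shows that their averages can fail to converge otherwise.**

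## I. Introduction

Distributed optimisation lets a network of agents solve a common problem through local computation and the exchange of messages. ADMM [2] is well suited to this setting, but its synchronous form advances at the pace of the slowest agent. Asynchronous variants remove the waiting and accept outdated data instead. Their analysis must show that the resulting errors do not accumulate.

Pan and Cannon [1] study a variant in which two groups of agents both work with outdated data, relayed by a server that only stores and forwards messages. Their main result [1, Theorem 2] concerns the convergence of running averages when the penalty parameters are small relative to the strong convexity moduli and the delay bounds. This paper gives a simpler proof of that result.

### A. Related Work

The bounded-delay model goes back to the work collected in [3]. Chang et al. [4] analyse asynchronous ADMM with a central aggregator, and their Algorithm 4 is the closest predecessor of [1]. Last-iterate convergence is proved in [5] for an asynchronous dual ascent method and in [6] for a different asynchronous ADMM. Those results concern other iterations.

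The only earlier proof we know for the present iteration is that of [1]. It carries a free multiplier and expands the optimality conditions into seven cross terms. Five of these are estimated using two adjustable parameters, which are then chosen by solving a quadratic inequality. A further argument with a perturbed multiplier gives feasibility.

Our general tools are borrowed. As in [1], we begin with the standard first-order optimality condition [3]. Telescoping the squared multiplier error is the usual device for ADMM [2], and sums and differences of a multiplier and a scaled primal variable are familiar from its Douglas–Rachford interpretation [7]. Writing a delay error as a sum of increments and exchanging the order of summation is done in [1], [4], [5] and is treated systematically in [8].

### B. Contribution

On each edge, an agent's update depends on its inputs through a single vector, which is $\lambda-\Theta w$ in one group and $\lambda+\Theta w$ in the other. In these variables the undelayed part of the optimality conditions telescopes exactly, by the parallelogram law. One delay term remains for each group, and each is bounded in one line. The resulting estimate shows that the consensus errors are square-summable and the multipliers bounded. The statements about averages then follow from Jensen's inequality.

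This recovers the $O(1/K)$ objective and feasibility bounds with which the proof in [1] concludes, under a weaker penalty condition. It also gives convergence of the last iterate of the consensus variables.

One qualification is necessary. Read literally, [1, Theorem 2] also asserts that the averaged *private* variables converge to a single point. We prove this when the solution is unique, and in general we prove that every limit point is optimal. Without some additional hypothesis the literal assertion is false, as Example 1 shows.

Section II states the problem. Section III describes the iteration and states the theorem. Section IV compares the result with [1], and Section V concludes. The proof is in the Appendix.

### C. Notation

For $Q\succeq0$ we write $\|x\|_Q^2=x^\intercal Qx$. A function $h$ has *modulus* $Q$ if $h-\frac12\|\cdot\|_Q^2$ is convex. For finite convex functions this is equivalent to the subgradient inequality that defines the moduli in [1]. The indicator function of a set $\mathcal C$ is $\mathcal I_{\mathcal C}$. All spaces are finite-dimensional.

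## II. Problem Statement

Let $(U,V,E)$ be a finite bipartite graph, and let $\mathcal N_r$ be the set of neighbours of agent $r\in U\cup V$. An agent $i\in U$ controls $p_i=(u_i,\{z_{ij}\}_{j\in\mathcal N_i})$, and an agent $j\in V$ controls $p_j=(v_j,\{w_{ij}\}_{i\in\mathcal N_j})$. We call $u_i,v_j$ the *private* variables and $z_{ij},w_{ij}$ the *consensus* variables. The local costs are

$$h_i(p_i)=f_i(u_i)+\sum_{j\in\mathcal N_i}F_{ij}(z_{ij}),\qquad h_j(p_j)=g_j(v_j)+\sum_{i\in\mathcal N_j}G_{ij}(w_{ij}).$$

Each $p_r$ is constrained to a set $\mathcal C_r$. With $p=(p_r)_{r\in U\cup V}$, $\mathcal C=\prod_r\mathcal C_r$ and $J(p)=\sum_rh_r(p_r)$, the problem is

$$\mathcal P:\quad\min_{p\in\mathcal C}J(p)\quad\text{subject to}\quad z_{ij}=w_{ij}\quad\forall(i,j)\in E.\tag{1}$$

Its optimal value is denoted by $J^*$ and its solution set by $\mathcal S$. Its augmented Lagrangian is

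$$\mathcal L_\Theta(p,\lambda)=J(p)+\sum_{(i,j)\in E}\Big(\lambda_{ij}^\intercal(z_{ij}-w_{ij})+\tfrac12\|z_{ij}-w_{ij}\|^2_{\Theta_{ij}}\Big).\tag{2}$$

The following are the standing assumptions of [1].

**Assumption 1.** *The functions $f_i,g_j,F_{ij},G_{ij}$ are finite and convex, the sets $\mathcal C_r$ are closed and convex, and $\Theta_{ij}\succ0$.*

**Assumption 2.** *The Lagrangian (2), with $p$ restricted to $\mathcal C$, has a saddle point $(p^*,\lambda^*)$. The minima in (3) and (4) below are attained for all inputs.*

Maximality in $\lambda$ forces $z^*_{ij}=w^*_{ij}$, and minimality in $p$ then gives $p^*\in\mathcal S$. Every point of $\mathcal S$ is feasible and has cost $J(p^*)$, so it too forms a saddle point with $\lambda^*$.

## III. Network Model and Asynchronous ADMM Algorithm

In each clock cycle $k\ge k_0$ the server records the latest consensus variables received from every agent. When an update arrives, the server returns the records that its sender has not yet seen, and the sender begins its next update. The initial cycle $k_0$ counts as an arrival for every agent.

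Let $p_r^k$ be the update of agent $r$ that is on record in cycle $k$. For $i\in U$, let $a_i(k)$ be the second most recent arrival cycle of $i$ up to and including $k$. This is the cycle whose data produced $p_i^k$. Define $b_j(k)$ in the same way for $j\in V$. These indices are called $a_i^2(k)$ and $b_j^2(k)$ in [1].

For $k\ge1$, with $a=a_i(k)$ and $b=b_j(k)$, the iteration [1, Algorithm 5] is

$$p_i^k\in\arg\min_{p_i\in\mathcal C_i}\ h_i(p_i)+\sum_{j\in\mathcal N_i}\Big((\lambda_{ij}^{a})^\intercal z_{ij}+\tfrac12\|z_{ij}-w_{ij}^{a}\|^2_{\Theta_{ij}}\Big),\tag{3}$$

$$p_j^k\in\arg\min_{p_j\in\mathcal C_j}\ h_j(p_j)+\sum_{i\in\mathcal N_j}\Big(-(\lambda_{ij}^{b-1})^\intercal w_{ij}+\tfrac12\|z_{ij}^{b}-w_{ij}\|^2_{\Theta_{ij}}\Big),\tag{4}$$

$$\lambda_{ij}^k=\lambda_{ij}^{k-1}+\Theta_{ij}(z_{ij}^k-w_{ij}^k).\tag{5}$$

The initial values are arbitrary. Equation (5) also holds in the start-up cycles $k_0\le k\le0$.

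**Remark 1.** *In the message-passing form [1, Algorithms 2–4], each agent evaluates (5) from the records it receives. The multiplier sum printed in [1, Algorithm 4] takes the $z$-records one cycle later than (4)–(5) require. We read that sum in accordance with (4)–(5), to which [1] states it is equivalent.*

There are two kinds of averaged output. The *uniform average* is $\bar p^K=\frac1K\sum_{k=1}^Kp^k$. In a *local average* $\hat p^K$, each agent $r$ takes a weighted mean of its own updates, from some fixed update until cycle $K$. The weights may be any numbers in $[1,\tau_r]$, where $\tau_r$ is the delay bound below. This covers the outputs of [1, Algorithms 3 and 4], whose weights are message lengths.

**Assumption 3.** *The following conditions hold.*

(a). *Each arrival of agent $r$ is followed by another within $\tau_r$ cycles, where $\tau_r\ge1$ is an integer, and $k_0\le-\max_r\tau_r$. We write $m_i=2\tau_i-2$ and $n_j=2\tau_j-2$.*

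(b). *$F_{ij}$ has modulus $\Sigma^U_{ij}\succeq0$ and $G_{ij}$ has modulus $\Sigma^V_{ij}\succ0$.*

(c). *For every $(i,j)\in E$, we have $\Sigma^U_{ij}\succeq\sigma_{ij}\Theta_{ij}$ and $\Sigma^V_{ij}\succeq\rho_{ij}\Theta_{ij}$, where*

$$\sigma_{ij}=7m_i,\qquad\rho_{ij}=2m_i+(n_j+1)(n_j+2).\tag{6}$$

As in [1], $F_{ij}$ need not be strongly convex when $\tau_i=1$.

**Remark 2.** *Assumption 4 of [1] implies Assumption 3. In place of (c) it requires*

$$\Sigma^U_{ij}\succeq2m_i\alpha_{ij}\Theta_{ij},\qquad\Sigma^V_{ij}\succeq(2n_j+1)\alpha_{ij}\Theta_{ij},\tag{7}$$

*where $\alpha_{ij}=1+\frac12\big(3t+\sqrt{5t^2+8t+4}\big)$ and $t=m_i+n_j$. The square root is at least $t+2$, so $\alpha_{ij}\ge2(1+m_i+n_j)$. Hence $2m_i\alpha_{ij}\ge4m_i(1+m_i)\ge\sigma_{ij}$, because $m_i$ is a nonnegative integer. Also $(2n_j+1)\alpha_{ij}\ge2m_i+(4n_j+2)(n_j+1)\ge\rho_{ij}$.*

The following theorem therefore applies in particular under the hypotheses of [1, Theorem 2].

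**Theorem 1.** *Let Assumptions 1–3 hold, and let the minimisers in (3) and (4) be chosen arbitrarily. Let $q^K$ be the last iterate $p^K$, the uniform average $\bar p^K$, or a local average $\hat p^K$. Then $q^K\in\mathcal C$, and as $K\to\infty$:*

1) *The consensus variables of $q^K$ converge to $z^*_{ij}=w^*_{ij}$, and $J(q^K)\to J^*$.*

2) *Every limit point of $q^K$ solves $\mathcal P$ and forms a saddle point of (2) with $\lambda^*$. If $\mathcal S$ is bounded, then $\operatorname{dist}(q^K,\mathcal S)\to0$. In particular, $q^K\to p^*$ if the solution is unique.*

3) *The uniform average satisfies*

$$|J(\bar p^K)-J^*|=O(1/K),\qquad\sum_{(i,j)\in E}\|\bar z^K_{ij}-\bar w^K_{ij}\|_2=O(1/K).$$

## IV. Comparison and an Example

The table lists the multiples of $\Theta_{ij}$ that $(\Sigma^U_{ij},\Sigma^V_{ij})$ must dominate. Smaller entries permit larger penalty parameters. We do not claim that (6) is sharp.

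| $\tau_i=\tau_j$ | Condition (7), from [1] (rounded) | Condition (6) |
|---|---|---|
| 1 | (0, 2) | (0, 2) |
| 2 | (49.5, 61.9) | (14, 16) |
| 5 | (700.6, 744.4) | (56, 106) |

The next example shows that the uniqueness hypothesis in 2) cannot simply be deleted. Every update in the example has exactly one minimiser, so a tie-breaking rule would not help.

**Example 1.** Take one edge, with $\tau_i=\tau_j=1$ and $\Theta=1$. Let $u=(u_1,u_2)$, $f(u)=u_2$, $F=0$, $g(v)=v^2$, $G(w)=w^2$ and $\mathcal C_j=\mathbb R^2$. Let $\gamma_k\in\{0,1\}$ be the parity of $\lfloor\log_2(k+1)\rfloor$. Let $\mathcal C_i$ be the convex hull of the compact set

$$\{(\gamma_k,9^{-k},3^{-k}):k\ge0\}\cup\{(0,0,0),(1,0,0)\}$$

in the coordinates $(u_1,u_2,z)$. All hypotheses of [1, Theorem 2] hold, with $\Sigma^V=2$ and a saddle point at the origin.

Start at $k_0=-1$ with $z=w=3$ and $\lambda=0$. We show by induction that $z^k=w^k=3^{-k}$ and $\lambda^k=0$. Update (4) gives $w^k=z^{k-1}/3$. Update (3) minimises $u_2+\frac12(z-3^{1-k})^2$ over $\mathcal C_i\subset\{u_2\ge z^2\}$. Over the larger set, the minimum is attained exactly when $(u_2,z)=(9^{-k},3^{-k})$. By strict convexity of the parabola, $(\gamma_k,9^{-k},3^{-k})$ is the only point of $\mathcal C_i$ with these coordinates. Finally, (5) leaves $\lambda^k=0$.

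Thus $u_1^k=\gamma_k$. Its running average has both $1/3$ and $2/3$ as limit points.

## V. Conclusion

Under Assumptions 1–3, the convergence of the data exchange server iteration follows from one identity and two elementary delay estimates. The argument covers the last iterate and both kinds of average, with convergence of the private variables when the solution is unique. The best possible dependence of the penalty bound on the delays is not determined here.

## Appendix: Convergence Analysis

We first recall the standard optimality condition (cf. [3] and [1, Lemma 1]), with its proof.

**Lemma 1.** *Suppose that $h$ has modulus $Q\succeq0$, that $\varphi$ is differentiable, and that $\hat x$ minimises $h+\varphi$ over a convex set $\mathcal X$. Then, for all $x\in\mathcal X$,*

$$h(\hat x)-h(x)+\nabla\varphi(\hat x)^\intercal(\hat x-x)+\tfrac12\|\hat x-x\|_Q^2\le0.$$

*Proof:* For $0<t<1$, comparison of $\hat x$ with $x_t=\hat x+t(x-\hat x)$ gives

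$$0\le t\big(h(x)-h(\hat x)\big)-\tfrac12t(1-t)\|x-\hat x\|_Q^2+\varphi(x_t)-\varphi(\hat x).$$

Divide by $t$ and let $t\downarrow0$. ■

*Proof of Theorem 1:*

**Part 0 (notation).** Define the convex functions

$$\Delta_i(p_i)=h_i(p_i)-h_i(p_i^*)+\sum_{j\in\mathcal N_i}\lambda_{ij}^{*\intercal}(z_{ij}-z^*_{ij}),$$

$$\Delta_j(p_j)=h_j(p_j)-h_j(p_j^*)-\sum_{i\in\mathcal N_j}\lambda_{ij}^{*\intercal}(w_{ij}-w^*_{ij}).$$

Since $z^*_{ij}=w^*_{ij}$, their sum is

$$\Delta(p)=J(p)-J^*+\sum_{(i,j)\in E}\lambda_{ij}^{*\intercal}(z_{ij}-w_{ij}).\tag{8}$$

The penalty in (2) has zero gradient at $p^*$, so Lemma 1 with $Q=0$ gives $\Delta\ge0$ on $\mathcal C$. Varying one agent at a time shows that $\Delta_r\ge0$ on $\mathcal C_r$.

On each edge we omit the indices $i,j$ and write $\langle x,y\rangle=x^\intercal\Theta y$ and $|x|^2=\langle x,x\rangle$. Put

$$x^k=z^k-z^*,\qquad y^k=w^k-w^*,\qquad\mu^k=\Theta^{-1}(\lambda^k-\lambda^*),$$

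$$\xi^k=\mu^k-y^k,\qquad\eta^k=\mu^k+y^k,\qquad s^k=x^k+y^k-y^{k-1}.$$

By (5), $\mu^k-\mu^{k-1}=x^k-y^k$. Consequently

$$\xi^l-\xi^{l-1}=x^l-2y^l+y^{l-1},\qquad\eta^l-\eta^{l-1}=s^l-y^l.\tag{9}$$

**Part 1 (optimality).** At the minimiser in (3), the coupling term of an edge has gradient

$$\lambda^a+\Theta(z^k-w^a)=\lambda^*+\Theta(\xi^a+x^k).$$

At the minimiser in (4), using (5) in cycle $b$, the corresponding gradient is

$$-\lambda^{b-1}-\Theta(z^b-w^k)=-\lambda^*-\Theta(\eta^b-y^k).$$

By Assumption 3(b) and (c), $F$ has modulus $\sigma\Theta$ and $G$ has modulus $\rho\Theta$. Apply Lemma 1 to every agent $r$ with comparison point $p_r^*$, add the results, and multiply by two:

$$2\Delta(p^k)+\sum_E\Big(2\langle\xi^a+x^k,x^k\rangle-2\langle\eta^b-y^k,y^k\rangle+\sigma|x^k|^2+\rho|y^k|^2\Big)\le0.\tag{10}$$

**Part 2 (the identity).** The parallelogram law $2|x|^2+2|y|^2=|x-y|^2+|x+y|^2$ gives

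$$\begin{aligned}
&2\langle\xi^{k-1}+x^k,x^k\rangle-2\langle\eta^{k-1}-y^k,y^k\rangle\\
&\quad=2\langle\mu^{k-1},x^k-y^k\rangle+|x^k-y^k|^2+|x^k+y^k|^2-2\langle y^{k-1},x^k+y^k\rangle\\
&\quad=|\mu^k|^2-|\mu^{k-1}|^2+|s^k|^2-|y^{k-1}|^2.
\end{aligned}$$

Therefore (10) is the same as

$$\begin{aligned}
&2\Delta(p^k)+\sum_E\Big(|\mu^k|^2-|\mu^{k-1}|^2+|s^k|^2-|y^{k-1}|^2+\sigma|x^k|^2+\rho|y^k|^2\Big)\\
&\qquad\le\sum_E\Big(2\langle\xi^{k-1}-\xi^a,x^k\rangle-2\langle\eta^{k-1}-\eta^b,y^k\rangle\Big).
\end{aligned}\tag{11}$$

**Part 3 (the delays).** Expand the two differences on the right of (11) into the increments (9). Young's inequality gives

$$2\langle\xi^{k-1}-\xi^a,x^k\rangle\le\sum_{a<l<k}\Big(|x^l|^2+|y^l|^2+|y^{l-1}|^2+6|x^k|^2\Big),\tag{12}$$

$$-2\langle\eta^{k-1}-\eta^b,y^k\rangle\le\sum_{b<l<k}\Big(\frac{|s^l|^2}{n+1}+|y^l|^2+(n+2)|y^k|^2\Big).\tag{13}$$

The latest arrival of agent $i$ is at most $\tau_i-1$ cycles before $k$, and the previous one is at most $\tau_i$ cycles before that. Hence $1\le k-l\le m$ in (12), so each $k$ is paired with at most $m$ values of $l$, and each $l$ with at most $m$ values of $k$. The same holds in (13) with $n$ in place of $m$.

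Let $X,Y,D$ be the sums over $1\le k\le K$ of $|x^k|^2,|y^k|^2,|s^k|^2$, respectively. Summing (11) over these $k$ yields

$$\begin{aligned}
&2\sum_{k=1}^K\Delta(p^k)+\sum_E\Big(|\mu^K|^2+D+\sigma X+(\rho-1)Y\Big)\\
&\qquad\le C+\sum_E\Big(7mX+2mY+\frac n{n+1}D+n(n+3)Y\Big).
\end{aligned}$$

Here $C$ collects the finitely many terms with nonpositive time index and does not depend on $K$. By (6), $\sigma=7m$ and $\rho=2m+n(n+3)+2$. We are left with

$$2\sum_{k=1}^K\Delta(p^k)+\sum_E\Big(|\mu^K|^2+\frac D{n+1}+Y\Big)\le C\qquad\text{for all }K.\tag{14}$$

All terms on the left are nonnegative. Thus $\lambda^k$ is bounded, $\Delta(p^k)$ is summable, and $s^k$ and $y^k$ are square-summable. So is $x^k=s^k-y^k+y^{k-1}$.

**Part 4 (conclusions).** Let $\Phi_r(p_r)$ be $\Delta_r(p_r)$ plus the squared Euclidean distance between the consensus variables of $p_r$ and those of $p_r^*$. Put $\Phi=\sum_r\Phi_r$. Each $\Phi_r$ is convex and nonnegative on $\mathcal C_r$, and Part 3 shows that $\sum_k\Phi_r(p_r^k)<\infty$.

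It follows that $\Phi(p^K)\to0$. The averages lie in $\mathcal C$ by convexity, and Jensen's inequality gives $\Phi(\bar p^K)=O(1/K)$. In a local average of $N$ updates, each normalised weight is at most $\tau_r/N$, and $N\to\infty$ by Assumption 3(a). Every update is on record for at least one cycle, so Jensen's inequality also gives $\Phi_r(\hat p_r^K)=O(1/N)$. In all three cases $\Phi(q^K)\to0$, which together with (8) proves 1).

Since $\mathcal C$ is closed and $J$ is continuous, 1) shows that every limit point of $q^K$ lies in $\mathcal S$. Now suppose that $\mathcal S$ is bounded. The zero sublevel set of $\Phi+\mathcal I_{\mathcal C}$ contains $p^*$ and is contained in $\mathcal S$. If a closed proper convex function has one nonempty bounded sublevel set, then all its sublevel sets are bounded [9, Corollary 8.7.1]. Hence $q^K$ is bounded, and so $\operatorname{dist}(q^K,\mathcal S)\to0$. This proves 2).

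Finally, summing (5) gives

$$\bar z^K-\bar w^K=\frac1K\Theta^{-1}(\lambda^K-\lambda^0)=O(1/K).$$

Since $0\le\Delta(\bar p^K)\le\Phi(\bar p^K)=O(1/K)$, equation (8) proves 3). ■
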